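# Polylogarithmic Independence Fools Low-Weight Polynomial Threshold Functions: The Limit of Moment-Matching Hardness for Massart Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the known hardness results for learning halfspaces with Massart noise can be pushed. These results hide a degree-$d$ polynomial threshold function (PTF) behind a distribution that matches many moments of a product measure, and then linearize it. They give quasi-polynomial lower bounds. We prove that this is inherent, by showing that polynomially many matching moments fool PTFs.

Our main result is that $\mathrm{poly}(d,\log(nW),1/\epsilon)$-wise independence $\epsilon$-fools every degree-$d$ PTF of weight $W$ on $\{\pm1\}^n$. In Gaussian space, $\tilde O(d^2/\epsilon^2)$ moments suffice for arbitrary weights, which is optimal up to logarithmic factors. Previous bounds were at least exponential in $d$. It follows that every testing problem of the above form is solvable in quasi-polynomial time, assuming quasi-polynomial weights in the Boolean case. It also follows that polylogarithmic independence fools majorities of $\mathrm{AC}^0$ circuits. This extends Braverman's theorem and gives a pseudorandom generator with polylogarithmic seed for that class.

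## 1 Introduction

### 1.1 Background and Motivation

A halfspace on $\mathbb R^N$ is a function $z\mapsto\mathrm{sign}(\langle w,z\rangle-t)$. In the Massart model, the label of each example is flipped with an unknown probability that may depend on the example and is at most $\eta<1/2$. Error $\eta+\epsilon$ can be reached in polynomial time [DGT19]. Diakonikolas, Kane, Manurangsi and Ren [DKMR22] proved that, under subexponential hardness of LWE, error $o(\eta)$ cannot, even when the optimal error $\mathrm{OPT}$ is tiny.

Their lower bound on the running time is only quasi-polynomial. The same is true of the corresponding Statistical Query bounds [DK22, NT22] and of the bounds for weak agnostic learning [Dan16, Tie23]. The authors of [DKMR22] single out this limitation and suggest that it explains why they need a subexponential assumption.

Their hard instances have the following form.

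**Definition 1.1 (Lifted Testing Problem).** Let $\nu$ be the standard Gaussian on $\mathbb R^n$ or the uniform distribution on $\{\pm1\}^n$. Given i.i.d. examples $(x,y)$, distinguish between two cases.

1. **Null hypothesis:** the density of $x$ with respect to $\nu$ lies in $[1/2,2]$, and every classifier has error at least $\eta_0$.
2. **Alternative hypothesis:** the distribution of $x$ is arbitrary, and some degree-$d$ PTF has error at most $\eta_0-3\epsilon$.

Replacing $x$ by its monomials of degree at most $d$ turns the PTF into a halfspace in dimension $N=(n+1)^d$.

To make the problem hard, one arranges that in the alternative case the law of $x$ given either label matches $k$ moments of $\nu$. The resulting hardness is at most $n^{O(k)}$. The known constructions reach $k\approx d^2$, which gives at most $N^{O(\log N)}$. They use only univariate polynomials of a single linear form. A more elaborate PTF with $k=2^{\Omega(d)}$ could give far stronger hardness, and known results did not exclude one.

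**Question 1.2.** How many moments can two distributions share with $\nu$ if a degree-$d$ PTF tells them apart?

### 1.2 Our Results

A distribution *$\epsilon$-fools* a $\{0,1\}$-valued function if the mean of the function is within $\epsilon$ of its mean under $\nu$. On the cube, matching $k$ moments is the same as $k$-wise independence. A PTF has *weight* $W$ if its polynomial has integer coefficients whose absolute values sum to at most $W$.

**Theorem 1.3 (Main Theorem).** For $k=(d\log(nW)/\epsilon)^{O(1)}$, every $k$-wise independent distribution on $\{\pm1\}^n$ $\epsilon$-fools every degree-$d$ PTF of weight $W$.

Theorem 3.1 gives a more general statement. In Gaussian space we need no condition on the weights, and we obtain the right exponent.

**Theorem 1.4.** For $k=O(d^2\epsilon^{-2}\log^8(2d/\epsilon))$, every distribution on $\mathbb R^n$ that matches $k$ Gaussian moments $\epsilon$-fools every degree-$d$ PTF.

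Order $d^2/\epsilon^2$ is necessary even for $n=1$. Gauss–Hermite quadrature gives mass $\Theta(k^{-1/2})$ to each central node, and a degree-$d$ PTF can isolate $\Omega(d)$ of these nodes.

**Corollary 1.5.** For constant $\epsilon$, every Gaussian lifted testing problem can be solved in time $N^{\tilde O(\log N)}$. Every Boolean one whose PTFs have weight $2^{\mathrm{polylog}N}$ can be solved in time $N^{\mathrm{polylog}N}$.

Thus no choice of polynomial, hidden distribution or cryptographic assumption can push the approach of [DKMR22] past quasi-polynomial time. The algorithm is in fact a learner. Under any label noise, it either reaches error $\mathrm{OPT}+\epsilon$ or detects that the marginal has the wrong moments (Theorem 5.1).

We do not obtain a quasi-polynomial learner for arbitrary marginals on $\mathbb R^N$. That question remains open.

The main theorem also has a consequence in circuit complexity.

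**Corollary 1.6.** Let $F$ be a threshold gate of weight $W$ applied to $\mathrm{AC}^0$ circuits of depth $\Delta$ and size $s$. Then $(\log(nsW)/\epsilon)^{O(\Delta)}$-wise independence $\epsilon$-fools $F$.

In particular, polynomial-size $\mathrm{MAJ}\circ\mathrm{AC}^0$ circuits have an explicit generator with constant error and seed length $\mathrm{polylog}\,n$. To our knowledge, the best previous seed length was $2^{O(\sqrt{\log n})}$ [LVW93, Vio07, ST18].

### 1.3 Brief Technical Overview

We construct a low-degree polynomial that lies below $\mathbf 1[p>0]$ and has nearly the same mean. Split the positive values of $p$ into windows $p\approx c$. On one window $(1-p/c)^{2m}$ is tiny, whereas on $\{p\le0\}$ it is at least $1$. It therefore certifies the sign of $p$, except that it is enormous wherever $|p|\gg c$. We must multiply it by a low-degree polynomial that suppresses those points with exponential accuracy. Ordinary noise sensitivity bounds give only polynomial accuracy.

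On the cube, the accuracy comes from a new restriction theorem. A typical point with $|p|\le v$ lies in a random subcube, with an inverse-polynomial fraction of free coordinates, on which $p$ varies by much less than $v$ *even in high moments*. Averages of indicators of such subcubes have exponentially small Fourier tails.

The obstacle to this theorem is a spike: a rare set where $p$ is huge, which is adjacent to typical points but which random noise never finds. We exclude spikes by applying the average sensitivity bound for PTFs twice. Applied to the gradient of $p$, it shows that the coordinates with large derivatives keep them under noise. Applied to $p$ on those coordinates, it shows that there cannot be many.

In Gaussian space we replace subcubes by Euclidean balls, and use the finite propagation speed of the wave equation.

### 1.4 Prior and Related Work

Bounded independence was shown to fool halfspaces in [DGJSV10] and degree-2 PTFs in [DKN10]. Kane treated all constant degrees in Gaussian space [Kan11] and on the cube [Kan17], with bounds at least exponential in $d$. The generator of [MZ13] for Boolean PTFs allows arbitrary weights, but its seed length is exponential in $d$.

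Gaussian generators with better dependence on $d$ appear in [OST20, KM22]. They use more than moment matching. These papers developed local hyperconcentration, of which our restriction theorem is a Boolean analogue. Lemma 4.1 adapts their derivative estimates and Kane's rotation argument. An earlier Boolean restriction lemma [KKL17] has exponential dependence on $d$.

Bazzi [Baz09] and Braverman [Bra10] proved that polylogarithmic independence fools DNFs and $\mathrm{AC}^0$. We borrow from Braverman the idea of multiplying a polynomial by an approximate indicator of the region where it behaves well.

We rely on the $O(d\sqrt n)$ bound for the average sensitivity of PTFs, conjectured by Gotsman and Linial. This bound and its proof by weighted filtrations are due to OpenAI [Ope26]. Appendix A includes a complete proof, for which we claim no novelty.

Learning with a test of the marginal was introduced in [RV23] and connected to sandwiching in [GKK23]. For Gaussian PTFs, the exponent of $n$ in [SSW24] is at least exponential in $d$. Wunderlich [Wun26] proved a different limit on linearization: a matrix of low rank and bounded entries cannot approximate inner product modulo two in sign.

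**Organization.** Section 2 collects our tools. Sections 3 and 4 prove Theorems 1.3 and 1.4. Section 5 derives the corollaries, and Section 6 lists open problems.

## 2 Preliminaries

**Notation and Basic Definitions.** Throughout, $d\ge1$, $W\ge2$, $0<\epsilon\le1/2$ and $\lambda=1+\ln n$. The letter $C$ denotes absolute constants, and $\mathrm{sign}(0)=1$.

Polynomials on the cube are multilinear and may take values in a Euclidean space. Write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped, and set
$$\partial_iP(x)=\tfrac12\big(P(x^{i\to1})-P(x^{i\to-1})\big),\qquad \partial_T=\prod_{i\in T}\partial_i,\qquad \nabla_SP=(\partial_iP)_{i\in S}.$$
We write $S\sim\sigma$ if $S\subseteq[n]$ contains each coordinate independently with probability $\sigma$. The *subcube of $(x,S)$* consists of the points that agree with $x$ outside $S$.

A *degree-$k$ sandwich with gap $\delta$* for $f$ is a pair of polynomials of degree at most $k$ such that $q^-\le f\le q^+$ everywhere and $\mathbf E_\nu[q^+-q^-]\le\delta$. If one exists, every distribution matching $k$ moments of $\nu$ $\delta$-fools $f$.

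We use two standard forms of hypercontractivity [O'D14]. On the cube, $\|g\|_{2m}^2\le\sum_T(2m-1)^{|T|}\hat g(T)^2$. Under either measure, $\|g\|_2\le e^k\|g\|_1$ when $\deg g\le k$.

**Sensitivity of Directions.**

**Fact 2.1 ([Ope26]; see Appendix A).** If $f$ is a degree-$d$ PTF on $\{\pm1\}^n$, then $\sum_i\Pr[f(x)\ne f(x^{\oplus i})]\le6d\sqrt n$.

**Lemma 2.2.** Let $P$ be a nowhere-zero vector polynomial of degree at most $d$ on the cube, and let $a=P/\|P\|$.

(i) Let $x'$ be obtained from a uniform $x$ by resampling the coordinates in $R\sim\theta$, where $2/\theta$ is an integer. Then $\mathbf E\|a(x)-a(x')\|\le20d\sqrt\theta$.

(ii) For $u\in\mathbb R^n_{\ge0}$, we have $\sum_iu_i\,\mathbf E\|a(x)-a(x^{\oplus i})\|\le20d\sqrt\lambda\,\|u\|$.

*Proof.* The distance between two unit vectors is at most their angle. That angle is $\pi$ times the probability that a random hyperplane through the origin separates them. So it suffices to prove both bounds for the probability that a PTF $f$ changes value, with $6$ in place of $20$.

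For (i) we use Peres's bucketing argument. Assign the coordinates at random to $r=2/\theta$ buckets. Starting from a uniform point, let $r$ new variables flip the buckets. Then $f$ is a degree-$d$ PTF of the new variables, and a random edge of their cube is distributed as $(x,x')$. Fact 2.1 bounds the probability by $6d/\sqrt r$.

For (ii), order the coordinates so that $u_1\ge u_2\ge\cdots$. Fixing the remaining coordinates shows that the first $j$ contribute at most $6d\sqrt j$ to the sum in Fact 2.1. Summation by parts and Cauchy–Schwarz give the bound $6d\sum_ju_j(\sqrt j-\sqrt{j-1})\le6d\sqrt\lambda\,\|u\|$. ∎

**From Windows to a Sandwich.** The following lemma applies to both measures.

**Lemma 2.3.** Let $p$ have degree at most $d$. Take $J$ numbers $c_j>0$ and polynomials $\Lambda_j$ of degree at most $k$, and put $\Lambda=\sum_j\Lambda_j$. Suppose that
$$\mathbf E\Lambda^2\le\mathbf E\Lambda\qquad\text{and}\qquad\|\Lambda_j\,(1-p/c_j)^m\|_2\le\delta/J\ \text{ for all }j.$$
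Then some polynomial $q\le\mathbf 1[p>0]$ of degree at most $2k+2md$ has $\mathbf Eq\ge\mathbf E\Lambda-2\delta$.

*Proof.* Let
$$q=2\Lambda-\Lambda^2-\delta-\frac J\delta\sum_j\Lambda_j^2(1-p/c_j)^{2m}.$$
We have $q\le2\Lambda-\Lambda^2\le1$ everywhere. Where $p\le0$, each $(1-p/c_j)^{2m}$ is at least $1$. Since
$$2\Lambda\le\delta+\Lambda^2/\delta\le\delta+(J/\delta)\sum_j\Lambda_j^2,$$
we get $q\le0$ there. The bound on $\mathbf Eq$ follows from the two hypotheses. ∎

## 3 Fooling PTFs on the Cube

In this section we prove the following statement.

**Theorem 3.1.** Let $p$ be a real polynomial of degree at most $d$ with $|p|\le W$ on $\{\pm1\}^n$. Then $\mathbf 1[p\ge0]$ has a sandwich of degree $(d\log(nW)/\epsilon)^C$ with gap at most $\Pr[|p|<1]+\epsilon$.

If $p$ has integer coefficients, then $|2p+1|\ge1$ everywhere. Applying Theorem 3.1 to $2p+1$ gives Theorem 1.3.

### 3.1 The Gradient on a Random Set of Coordinates

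**Lemma 3.2.** Let $P$ be a vector polynomial of degree at most $d$, and let $\xi\in(0,1]$. If $M\ge Cd^4\lambda/(\xi^2\epsilon^4)$ is an integer and $S\sim1/M$, then
$$\Pr_{x,S}\big[\|P(x)\|\le1\ \text{ and }\ \|\nabla_SP(x)\|\ge\xi\big]\le\epsilon.$$

*Proof.* Call this probability $\beta$. Assign the coordinates independently and uniformly to blocks $S_1,\dots,S_M$, so that each $S_l\sim1/M$. Define the unit vectors
$$a_l=\frac{(\xi,\nabla_{S_l}P)}{\sqrt{\xi^2+\|\nabla_{S_l}P\|^2}},\qquad b=\frac{(1,P)}{\sqrt{1+\|P\|^2}}.$$
Lemma 2.2 applies to each of them. For $i\in S_l$, put
$$u_i(x)=\frac{\|\partial_iP(x)\|}{\sqrt{\xi^2+\|\nabla_{S_l}P(x)\|^2}},\qquad e_i(x)=\|b(x)-b(x^{\oplus i})\|.$$
Then $\sum_{i\in S_l}u_i^2\le1$, and $e_i(x)$ does not depend on $x_i$.

We first claim that
$$\|P(x)\|\le2\quad\Longrightarrow\quad e_i(x)\ge\tfrac17\min(\|\partial_iP(x)\|,1)\ge\tfrac\xi7\,u_i(x).\tag{1}$$
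The second inequality follows from the definition of $u_i$. For the first, we may assume $e_i(x)<1/5$. Write $b(x)=(b_0,b_1)$ and $b(x^{\oplus i})=(\tilde b_0,\tilde b_1)$. Then $\tilde b_0\ge1/\sqrt5-1/5>3/14$, and
$$P(x^{\oplus i})-P(x)=\frac{(\tilde b_1-b_1)-(\tilde b_0-b_0)P(x)}{\tilde b_0}.$$
Taking norms gives $2\|\partial_iP(x)\|\le14e_i(x)$, which proves (1).

Obtain $x'$ from $x$ by resampling $R\sim\theta$. We bound the expectation of
$$X=\sum_{i=1}^nu_i(x)\,e_i(x')$$
from both sides.

*Lower bound.* Fix $l$. By Lemma 2.2(i) and Markov's inequality, the following all hold with probability at least $\beta-160d\sqrt\theta$:
$$\|P(x)\|\le1,\quad\|\nabla_{S_l}P(x)\|\ge\xi,\quad\|a_l(x)-a_l(x')\|\le\tfrac14,\quad\|b(x)-b(x')\|\le\tfrac14.$$
On this event, the first coordinate of $b(x')$ is at least $1/\sqrt2-1/4>1/\sqrt5$, so $\|P(x')\|\le2$. Moreover,
$$\sum_{i\in S_l}u_i(x)u_i(x')\ge\sum_{i\in S_l}u_i(x)^2-\|a_l(x)-a_l(x')\|\ge\tfrac12-\tfrac14.$$
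By (1), block $l$ then contributes at least $\xi/28$ to $X$. Hence
$$\mathbf EX\ge M(\beta-160d\sqrt\theta)\,\xi/28.$$

*Upper bound.* Condition on $x$ and the blocks. Since $e_i(x')$ does not depend on $x'_i$, it is independent of the event $i\in R$. Therefore
$$\theta\,\mathbf EX=\mathbf E\sum_{i\in R}u_i(x)e_i(x').$$
Now condition on $R$ as well. The weights $u_i(x)$ are fixed, and $x'$ is uniform on the subcube of $(x,R)$. Lemma 2.2(ii), applied to $b$ on this subcube, gives
$$\theta\,\mathbf EX\le20d\sqrt\lambda\ \mathbf E\Big(\sum_{i\in R}u_i(x)^2\Big)^{1/2}\le20d\sqrt{\lambda\theta M}.$$

Combining the two bounds,
$$\beta\le160d\sqrt\theta+\frac{560\,d\sqrt\lambda}{\xi\sqrt{\theta M}}.$$
Choose $\theta$, with $2/\theta$ an integer, so that the first term lies in $[\epsilon/4,\epsilon/2]$. The assumption on $M$ makes the second term at most $\epsilon/2$. ∎

### 3.2 The Restriction Theorem

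For a pair $(x,S)$, let $\mu(x,S)$ be the mean of $p$ on its subcube. Let $\Delta_m(x,S)$ be the $L^{2m}$ norm of $p-\mu(x,S)$ on that subcube. The next theorem places no condition on the coefficients of $p$.

**Theorem 3.3.** For all $n,d,m\ge1$ and $\epsilon$, there is $\sigma\ge(\epsilon/(dm\lambda))^C$ such that for every $p$ of degree at most $d$ and every $v>0$,
$$\Pr_{x,\,S\sim\sigma}\big[|p(x)|\le v\ \text{ and }\ \Delta_m(x,S)>\epsilon v\big]\le\epsilon.$$

*Proof.* Rescale so that $v=1/2$. Set $\kappa=\epsilon^2/16$, $B=\max(4m,10d/\epsilon)$, $h=2d^2$, and
$$D(x,S)=\sum_{\emptyset\ne T\subseteq S}B^{|T|}\,\partial_Tp(x)^2.$$

*Step 1: all derivatives are small at a typical point.* Let $\xi^2=\kappa/(2Bh)$. Let $M$ be the least integer allowed by Lemma 3.2 for this $\xi$ and for error $\epsilon/(4h)$. Draw independent sets $S_1,\dots,S_h\sim1/M$. Their union $S$ has law $S\sim\sigma$ for some $\sigma\ge1/M$, and this is our $\sigma$.

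Define $P_0=p$ and $P_l=(P_{l-1},\sqrt B\,\nabla_{S_l}P_{l-1})$. These vector polynomials have degree at most $d$, and
$$\|P_l\|^2=\|P_{l-1}\|^2+B\|\nabla_{S_l}P_{l-1}\|^2.$$
Apply Lemma 3.2 at each step, conditionally on the earlier sets. Except with probability $\epsilon/4$, every step with $\|P_{l-1}(x)\|\le1$ increases the squared norm by at most $\kappa/(2h)$. If $|p(x)|\le1/2$, the norm then stays below $1$ throughout. Thus
$$\Pr\big[|p(x)|\le\tfrac12\ \text{ and }\ \|P_h(x)\|^2-p(x)^2>\kappa/2\big]\le\epsilon/4.\tag{2}$$

Give each $i\in S$ a color, chosen uniformly among the indices $l$ with $i\in S_l$. Conditionally on $(x,S)$, the colors are independent and uniform on $[h]$. If the elements of $T$ have distinct colors, then $B^{|T|/2}\partial_Tp$ is a coordinate of $P_h$.

Only sets with $|T|\le d$ contribute to $D$, and each has a repeated color with probability at most $\binom d2/h\le1/4$. By Markov's inequality, $\|P_h(x)\|^2-p(x)^2\ge D(x,S)/2$ with conditional probability at least $1/2$. Together with (2), this gives
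$$\Pr\big[|p(x)|\le\tfrac12\ \text{ and }\ D(x,S)>\kappa\big]\le\epsilon/2.\tag{3}$$

*Step 2: from points to subcubes.* Call a subcube with free set $S$ *flat* if $D(y,S)\le\kappa$ for at least an $\epsilon/2$ fraction of its points $y$. The probability that $D(x,S)\le\kappa$ while the subcube of $(x,S)$ is not flat is at most $\epsilon/2$. In view of (3), it remains to prove that $\Delta_m\le\epsilon/2$ on every flat subcube.

Fix a flat subcube and take all expectations over it. For $j\ge1$, let
$$G_j=(\partial_Tp)_{T\subseteq S,\,|T|=j},\qquad A_j=\mathbf E\|G_j\|^2,\qquad V_j=\mathbf E\|G_j-\mathbf EG_j\|^2.$$
The Poincaré inequality gives $V_j\le(j+1)A_{j+1}\le dA_{j+1}$, since $A_{j+1}=0$ for $j\ge d$.

Any set of measure at least $\epsilon/2$ contains a point where $\|G_j-\mathbf EG_j\|^2\le2V_j/\epsilon$. By flatness, some such point also has $\|G_j\|^2\le\kappa B^{-j}$. Hence
$$A_j=\|\mathbf EG_j\|^2+V_j\le2\kappa B^{-j}+(4/\epsilon+1)V_j\le2\kappa B^{-j}+\tfrac B2A_{j+1}.$$
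Downward induction gives $A_j\le4\kappa B^{-j}$.

The entries of $\mathbf EG_j$ are the level-$j$ Fourier coefficients of $p$ on the subcube. By hypercontractivity,
$$\Delta_m^2\le\sum_{j\ge1}(2m)^jA_j\le4\kappa\sum_{j\ge1}2^{-j}=\epsilon^2/4.\qquad∎$$

### 3.3 Putting Everything Together

*Proof of Theorem 3.1.* Let $\delta=\epsilon/6$ and $c_j=\frac12(5/4)^j$. Let $J=O(\log W)$ be the first index with $c_J>W$, and let $m=\lceil\log_2(2J/\delta)\rceil$. Take $\sigma$ from Theorem 3.3 with this $m$ and with error $\epsilon'=\delta/(20\log_2(2W))$.

For $0\le j<J$, define
$$f_{j,S}(x)=\mathbf 1\big[c_j\le\mu(x,S)<c_{j+1}\ \text{ and }\ \Delta_m(x,S)\le c_j/4\big],\qquad f_j=\mathbf E_{S\sim\sigma}f_{j,S}.$$
The function $f=\sum_jf_j$ takes values in $[0,1]$. We establish three properties.

*(a) $\mathbf Ef\ge\Pr[p\ge1]-\delta$.* If $p(x)\ge1$, then $p(x)\in[v/2,v]$ for some power of two $v\in[2,2W]$. Fix $v$. By Theorem 3.3, the event that $p(x)\in[v/2,v]$ and $\Delta_m>\epsilon'v$ has probability at most $\epsilon'$. By Chebyshev's inequality on each subcube, the event that $\Delta_m\le\epsilon'v$ and $|p(x)-\mu|>v/4$ has probability at most $16\epsilon'^2\le\epsilon'$.

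Outside these two events, $p(x)\in[v/2,v]$ implies $1/2\le v/4\le\mu\le W$. So $\mu$ lies in a window with $c_j\ge v/5$, and $\Delta_m\le\epsilon'v\le c_j/4$. A union bound over $v$ proves (a).

*(b) $\|f_j(1-p/c_j)^m\|_2\le2^{-m}$.* The function $f_{j,S}$ is constant on subcubes with free set $S$. On a subcube where it equals $1$, the $L^{2m}$ norm of $1-p/c_j$ is at most $1/4+1/4$. So the bound holds for each $f_{j,S}$, and therefore for their average.

*(c) $\|f_j^{>k}\|_2^2\le(1-\sigma)^k$.* We have $\hat f_{j,S}(T)=0$ unless $T\cap S=\emptyset$. By Cauchy–Schwarz,
$$\hat f_j(T)^2\le(1-\sigma)^{|T|}\,\mathbf E_S\hat f_{j,S}(T)^2.$$
Summing over $|T|>k$ and using Parseval's identity proves (c).

Let $\Lambda_j=f_j^{\le k}$ be the Fourier truncation. Then $\Lambda=f^{\le k}$ satisfies $\mathbf E\Lambda^2\le\mathbf Ef^2\le\mathbf Ef=\mathbf E\Lambda$. By (b) and (c),
$$\|\Lambda_j(1-p/c_j)^m\|_2\le2^{-m}+(1+2W)^m(1-\sigma)^{k/2}\le\delta/J$$
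for some $k=O(m\log W/\sigma)$.

Lemma 2.3 and (a) give a polynomial $q^-\le\mathbf 1[p>0]$ with $\mathbf Eq^-\ge\Pr[p\ge1]-3\delta$. The same argument for $-p$ gives $q'\le\mathbf 1[p<0]$ with $\mathbf Eq'\ge\Pr[p\le-1]-3\delta$. The pair $q^-$ and $q^+=1-q'$ has the required degree and gap. ∎

## 4 The Near-Optimal Bound in Gaussian Space

In this section $\nu$ is Gaussian and $\ell=\ln(2d/\epsilon)$. We may assume that $p$ has degree exactly $d$. Tensors carry the Frobenius norm.

Let $\mathcal L=-\Delta+x\cdot\nabla$, which has eigenvalue $j$ on Hermite polynomials of degree $j$. The operator $\cos(s\sqrt{\mathcal L})$ is a contraction on $L^2(\nu)$. It has propagation speed one [CS08]: if $f$ vanishes outside a closed set $A$, then $\cos(s\sqrt{\mathcal L})f$ vanishes at distance greater than $|s|$ from $A$.

**Lemma 4.1.** Let $L=Cd\ell^2/\epsilon$. With probability at least $1-\epsilon$, we have $\|\nabla^jp(x)\|\le L^j|p(x)|$ for all $j$.

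*Proof.* Let $\rho_j=\|\nabla^jp\|/\|\nabla^{j-1}p\|$ for $1\le j\le d$. We first show that
$$\mathbf E\min(\rho_j,T)\le Cd\log T\qquad(T\ge2).\tag{4}$$
Put $F=\nabla^{j-1}p$. Take independent standard Gaussian vectors $a,g$, and let
$$r(t)=\langle a,F(x\cos t+g\sin t)\rangle.$$
Given $x$, the variable $r'(0)$ has second moment $\|\nabla F\|^2$ and fourth moment at most $9\|\nabla F\|^4$. By Paley–Zygmund, $|r'(0)|\ge\|\nabla F\|/2$ with probability at least $1/16$. Also $|r(0)|\le3\|F\|$ except with probability $0.003$. Thus $|r'(0)/r(0)|\ge\rho_j/6$ with conditional probability at least $1/20$.

Almost surely $r$ is a nonzero trigonometric polynomial of degree at most $d$. Factoring it gives
$$|r'(t)/r(t)|\le d+\sum_\zeta|e^{it}-\zeta|^{-1},$$
where the sum has at most $2d$ terms. Each term, truncated at $T$, has average $O(\log T)$ over $t$. By rotation invariance, the law of $r'(t)/r(t)$ does not depend on $t$. This proves (4).

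Take $T=(Cd/\epsilon)^3$. By (4) and Markov's inequality, with probability at least $1-\epsilon$ all $\rho_j$ are below $T$ and $\sum_j\rho_j/j\le L$. The AM–GM inequality then gives
$$(\rho_1\cdots\rho_j)^{1/j}\le\frac1j\sum_{i\le j}\rho_i\le L.\qquad∎$$

Define $b(u)=\frac14+\frac54\sum_{j=1}^d|u|^j/j!$. The next lemma is proved in Appendix B.

**Lemma 4.2.** For every integer $m\ge1$ there is an even probability density $\varphi$ on $\mathbb R$ such that $\int\varphi\,b^m\le2^{1-m}$, and $\hat\varphi(t)=\int\varphi(u)\cos(tu)\,du$ vanishes for $|t|>Cm\log(2d)$.

*Proof of Theorem 1.4.* The Carbery–Wright inequality [CW01] states that $\Pr[|p|\le\alpha\|p\|_2]\le Cd\alpha^{1/d}$. Together with Markov's inequality, it shows that $J=O(d\ell)$ disjoint windows $[c_j,\frac54c_j)$ capture all but $\epsilon$ of the mass of $\{p>0\}$.

Let $A_j$ be the set of points that satisfy the bounds of Lemma 4.1 and have $p(x)$ in window $j$. By Taylor's formula, $|1-p/c_j|\le b(u)$ at every point within distance $|u|/L$ of $A_j$.

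Take $m=\lceil\log_2(2J/\epsilon)\rceil=O(\ell)$ and define
$$\Lambda_j=\hat\varphi(\sqrt{\mathcal L}/L)\,\mathbf 1_{A_j}=\int\varphi(u)\cos(u\sqrt{\mathcal L}/L)\,\mathbf 1_{A_j}\,du.$$
This is a polynomial of degree at most $(CLm\log(2d))^2=O(d^2\ell^8/\epsilon^2)$. Finite propagation speed and Minkowski's inequality give
$$\|\Lambda_j(1-p/c_j)^m\|_2\le\int\varphi(u)\,b(u)^m\,du\le\epsilon/J.$$
Since $\hat\varphi(0)=1$ and $|\hat\varphi|\le1$, we also have $\mathbf E\Lambda^2\le\nu(\bigcup_jA_j)=\mathbf E\Lambda$.

Lemma 2.3 yields $q^-\le\mathbf 1[p>0]$ with $\mathbf Eq^-\ge\Pr[p>0]-4\epsilon$. Treating $-p$ in the same way gives a sandwich with gap $8\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## 5 Consequences

### 5.1 Learning and Testing

Let $\mathcal C$ be the class of degree-$d$ PTFs, restricted to weight $W$ when $\nu$ is uniform on the cube. Let $k\ge\max(d,1/\epsilon)$ be a degree for which Section 3 or 4 gives sandwiches with gap $\delta=\epsilon/8$. Running times count arithmetic operations.

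**Theorem 5.1.** There is an algorithm running in time $(n+1)^{O(k)}$ with the following guarantees, for every distribution on labeled examples.

(i) With probability at least $0.9$, it rejects or outputs a hypothesis of error at most $\mathrm{OPT}_{\mathcal C}+\epsilon$.

(ii) Suppose the marginal has density in $[1/2,2]$ with respect to some distribution that matches $2k$ moments of $\nu$. Then it rejects with probability at most $0.1$.

*Proof.* We follow [GKK23] and take labels in $\{0,1\}$. Let $h_1,\dots,h_K$ be a $\nu$-orthonormal basis for the polynomials of degree at most $k$, so $K\le(n+1)^k$. Draw $M=CK^2e^{2k}/\epsilon^2$ examples, and write $\hat{\mathbf E}$ for their average. Use linear programming to find weights $\omega\ge1/2$ on the examples with
$$|\hat{\mathbf E}[\omega h_i]-\mathbf E_\nu h_i|\le e^{-k}/\sqrt K\qquad\text{for all }i,$$
and reject if there are none.

In case (ii), take $\omega$ to be the reciprocal of the density. Each $\omega h_i$ then has the correct mean and second moment at most $2$. Chebyshev's inequality and a union bound prove (ii).

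Suppose the program is feasible. Let $f\in\mathcal C$ have sandwich $q^\pm$, and put $r=q^+-q^-\ge0$. Hypercontractivity gives $\|r\|_2\le e^k\delta$, so
$$\hat{\mathbf E}|f-q^-|\le\hat{\mathbf E}r\le2\hat{\mathbf E}[\omega r]\le2(\delta+e^{-k}\|r\|_2)\le\epsilon/2.$$
As in [KKMS08], find the polynomial $q$ of degree at most $k$ that minimizes $\hat{\mathbf E}|y-q|$, and output its best threshold. A uniform threshold in $[0,1]$ has expected empirical error at most $\hat{\mathbf E}|y-q|$. Hence the output's empirical error exceeds that of any $f\in\mathcal C$ by at most $\epsilon/2$. Both classes have VC dimension at most $K$, so uniform convergence proves (i). ∎

*Proof of Corollary 1.5.* Run this algorithm. Answer "alternative" if it rejects, or if its hypothesis has error below $\eta_0-\epsilon$ on $C/\epsilon^2$ fresh examples. The answer is correct with probability at least $2/3$ in both cases. The time is $N^{O(k/d)}$, and $d\log(n+1)=\log N$. ∎

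The null distribution of [DKMR22] is, after rescaling, pointwise close to a Gaussian. It is therefore covered by Definition 1.1.

### 5.2 Thresholds of Constant-Depth Circuits

*Proof of Corollary 1.6.* Write $F=\mathbf 1[\sum_iw_iF_i\ge t]$ with integers $w_i,t$, where $\sum_i|w_i|\le W$ and $|t|\le W+1$. By [Bra10, Tal17] and the duality of [Baz09], each circuit $F_i$ has a sandwich $q_i^\pm$ with gap $\epsilon/(4W)$ and degree $d=\log^{O(\Delta)}(sW/\epsilon)$. Set
$$p=4\sum_iw_iq_i^--4t+2,\qquad r=4\sum_i|w_i|(q_i^+-q_i^-).$$
Wherever $r\le1$, we have $|p|\ge1$ and $F=\mathbf 1[p\ge0]$. Under every $d$-wise independent distribution, $\Pr[r>1]\le\mathbf Er\le\epsilon$.

The Fourier coefficients of $q_i^-$ are at most $\|q_i^-\|_1\le2$ in absolute value, so $|p|\le CW(n+1)^d$. Theorem 3.1 now shows that the stated independence $O(\epsilon)$-fools $F$. ∎

## 6 Discussion

Linearizing a moment-matching instance cannot give more than quasi-polynomial hardness at a constant error gap. This holds for all PTFs in Gaussian space and for PTFs of quasi-polynomial weight on the cube. Stronger hardness for Massart halfspaces would need a different kind of null distribution or feature map, or very large Boolean weights. It is also possible that a quasi-polynomial learner exists for all marginals. Our proofs use the product structure of $\nu$ and do not decide this.

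Two questions about bounded independence remain. The first is whether the dependence on $W$ can be removed from Theorem 1.3. It enters only in Section 3.3, since Theorem 3.3 holds for arbitrary weights. The second is whether the exponent, which we have not optimized, can be lowered to its Gaussian value of two.

## Appendix

### A Proof of Fact 2.1

Write $f=\mathrm{sign}(p)$. After adding a small constant, we may assume that $p$ has no zeros on the cube. Let $I$ be the sum in Fact 2.1. For a matrix indexed by the cube, write $\|A\|_2^2=2^{-n}\sum_{x,y}A_{xy}^2$.

Let $V_k=\{|p|^{1/2}g:\deg g\le k\}$, and let $E_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$. It has rank $\binom nk$. Put $A=\sum_k(k-n/2)E_k$, so that $\|A\|_2^2=n/4$. Let $m_j$ be the contribution to $\|A\|_2^2$ from pairs at Hamming distance $j$.

*Most of $A$ lies on edges.* Let $X_i$ be multiplication by $x_i$. It is symmetric and maps $V_k$ into $V_{k+1}$. Hence $E_kX_iE_l=0$ for $|k-l|>1$, and so $\|[A,X_i]\|_2\le1$.

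The entries of $e^{\mathrm itA}X_ie^{-\mathrm itA}$ are trigonometric polynomials in $t$ of degree at most one, bounded by $1$. Bernstein's inequality therefore bounds the entries of $[A,X_i]$ by $1$.

Since $[A,X_i]_{xy}=A_{xy}(y_i-x_i)$, we obtain
$$|A_{xy}|\le\tfrac12\quad(x\ne y),\qquad\qquad\sum_jj\,m_j\le\frac n4=\sum_jm_j.$$
The second bound gives $\sum_{j\ge2}m_j\le m_0$. Thus $m_1\ge n/4-2m_0$.

*Little of $A$ lies on sensitive edges.* Let $\chi$ be the parity function, and let $H$ be multiplication by $\chi f$. If $\deg g+\deg h<n-d$, then
$$\langle|p|^{1/2}g,\,H|p|^{1/2}h\rangle=\sum_x(\chi pgh)(x)=0.$$
So $\|E_kHE_l\|_2^2$ is a probability distribution on pairs $(k,l)$ with $k+l\ge n-d$, and both its marginals are $\mathrm{Bin}(n,1/2)$.

Put $a=k-n/2$ and $a'=n/2-l$. These have the same law, $a'\le a+d$, and $\|AH+HA\|_2^2=\mathbf E(a-a')^2$. For $s\ge t$ we have
$$\tfrac12(s-t)^2\le s|s|-t|t|\le(s-t)(|s|+|t|).$$
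Because $\mathbf E[a|a|-a'|a'|]=0$ and $\mathbf E[|a|+|a'|]\le\sqrt n$, it follows that $\mathbf E(a-a')_+^2\le2d\sqrt n$. Also $\mathbf E(a'-a)_+^2\le d\sqrt n$. Therefore $\|AH+HA\|_2^2\le3d\sqrt n$.

The entries of $AH+HA$ equal $\pm2A_{xy}$ on the diagonal and on edges where $f$ changes value. If $m_1'$ is the contribution of those edges to $m_1$, then $m_0+m_1'\le\frac34d\sqrt n$. The other edges contribute at most $(n-I)/4$. Hence
$$n/4-2m_0\le m_1\le m_1'+(n-I)/4,$$
which gives $I\le8(m_0+m_1')\le6d\sqrt n$. ∎

### B Proof of Lemma 4.2

Let $R=\lceil\log_2d\rceil$, $A=256$ and $\mathrm{sinc}\,t=(\sin t)/t$. Let $\varphi$ be the normalization of
$$\varphi_0(u)=\prod_{i=0}^R\mathrm{sinc}(2^{-i}Au)^{4m2^i}.$$
Its Fourier transform is supported in $|t|\le4Am(R+1)$. Since $\mathrm{sinc}\,t\ge1-t^2/6$, we have $\varphi_0(u)\ge2/3$ for $|u|\le1/(2A\sqrt m)$. Thus $\int\varphi_0\ge2/(3A\sqrt m)$.

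For $|u|\le1/8$ we have $b(u)\le1/2$. This range contributes at most $2^{-m}$ to $\int\varphi\,b^m$.

For $|u|>1/8$, let $i\le R$ be the largest index for which $y=2^{-i}|u|\ge1/8$. We claim that $b(u)\le(32y)^{2^i}$.

- If $i<R$, then $y<1/4$, so $b(u)\le\frac54e^{|u|}\le2^{2^i}$.
- If $i=R$, then $d\le2^i$, so $b(u)\le\frac54(e\max(1,y))^{2^i}$.

Both bounds imply the claim. Keeping only the $i$-th factor of $\varphi_0$ now gives
$$\varphi_0(u)\,b(u)^m\le(Ay)^{-4m2^i}(32y)^{m2^i}\le8^{-m2^i}(Ay)^{-3}.$$
Therefore
$$\int_{|u|>1/8}\varphi_0\,b^m\le2\sum_{i\ge0}2^i\,8^{-m2^i}\cdot\frac{32}{A^3}\le\frac{128\cdot8^{-m}}{A^3}.$$
After division by $\int\varphi_0$, this is at most $2^{-m}$. Adding the two ranges proves the lemma. ∎
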